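\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SW}{\mathsf{AvgUtil}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pihat}{\hat\pi}
\newcommand{\pinash}{\pi_{\mathsf{NLHF}}}
\newcommand{\round}{\operatorname{round}}

\title{Distortion of AI Alignment at Scale:\\
Does Preference Optimization Generalize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

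\begin{document}
\maketitle

\begin{abstract}
Humans evaluate a vanishing fraction of the responses that a language model can produce, so every alignment method must generalize. Known distortion guarantees for heterogeneous Bradley--Terry users do not account for this. In particular, the optimal distortion $(\frac12+o(1))\beta$ of Nash Learning from Human Feedback (for temperature $\beta$) is established with more comparisons than there are responses. We ask what remains possible under a perfect representation, in which each user's utility is exactly linear in $k$ known features.

For $1\le\beta\le k$, the optimal distortion with polynomially many comparisons is $\Theta(\sqrt{\beta k})$. This is the geometric mean of the guarantees with unlimited data and with no data. The lower bound holds for every adaptive method, even one that is told exact win-rates. It survives $\exp(k^{o(1)})$ comparisons and a constant KL budget, up to a factor $k^{o(1)}$. For fixed $\beta$, bounded distortion requires $\exp(k^{\Omega(1)})$ comparisons, whereas polynomially many give distortion $1+o(1)$ if all users agree. Under a $\chi^2$ constraint, by contrast, Nash learning keeps its guarantee with polynomially many comparisons, for any number of prompts and responses.
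\end{abstract}

\section{Introduction}

Language models are fine-tuned on pairwise comparisons from many people, through methods such as RLHF~\cite{ouyang}, DPO~\cite{dpo}, and Nash Learning from Human Feedback (NLHF)~\cite{munos}. These people disagree with one another. G\"olz, Haghtalab, and Yang~\cite{ghy} measure the cost of this disagreement by a method's \emph{distortion}, the worst-case factor by which its policy falls short of the best feasible average utility. When each user follows their own Bradley--Terry model with temperature $\beta$, they show that NLHF has distortion $(\frac12+o(1))\beta$, and that this is optimal with one comparison per user. The bound does not depend on the number of responses, which makes it attractive for language models.

The amount of data needed to reach the bound, however, does depend on the number of responses. The analysis considers one prompt and estimates the win-rate of every pair of responses. In practice, almost no response is ever shown to a user, and the model relies on learned features to extrapolate from the few that are. G\"olz et al.\ leave open how to incorporate generalization into their framework, and a recent survey names generalization as one of two features that set alignment apart from classical social choice~\cite{survey}.

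There is reason for optimism. If a single user has a utility that is linear in $k$ known features, then $\mathrm{poly}(k)$ comparisons yield a nearly optimal policy, however many responses there are. If many users have linear utilities, their average is again linear, so only $k$ numbers matter. Heterogeneity and generalization are thus each manageable in isolation. \emph{Can an alignment method handle both at once? If not, how much utility must it lose?}

\paragraph{Distortion with a comparison budget.}
We keep the model of~\cite{ghy} and make two changes. Each user's utility is linear in $k$ known features of the prompt and response, and the method has a budget of $n$ comparisons that cannot grow with the number of prompts or responses. Our assumptions otherwise favor the method. The features have no approximation error, $\beta$ is known, comparisons may be chosen adaptively, and computation is free.

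\subsection{Our Results}

Table~\ref{tab:results} summarizes our bounds. Our main result is that, for $1\le\beta\le k$ and every polynomial budget $n\ge k^8$,
\[
\text{the optimal distortion is }\ \Theta\big(\sqrt{\beta k}\big).
\]
Without any comparisons, the optimal distortion is $k$. On a logarithmic scale, polynomially many comparisons therefore cover only half of the distance to NLHF's guarantee.

We prove the lower bound in the social choice setting (Section~\ref{sec:social}). The hard instances are simple: responses are strings, and utilities are sums of per-token values. One response is excellent, and its tokens raise the average utility of the other responses that contain them. Yet all pairs of other responses are \emph{exactly tied}, because a small group of users cancels this signal. For fixed $\beta$, this can happen with a constant number of user types, one of which makes up a $1-O(k^{-1/2})$ fraction of the population.

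Much larger budgets do not remove the barrier. A second construction shows that for every $\epsilon>0$ there is a $\delta>0$ such that $\exp(k^\delta)$ comparisons still leave distortion $\Omega(\sqrt\beta\,k^{1/2-\epsilon})$. Both lower bounds hold even if each query returns the exact population win-rate.

In the alignment setting (Section~\ref{sec:alignment}), we match the lower bound for any convex set of feasible policies and any number of prompts. Our method runs NLHF on an optimal experimental design and mixes the outcome with the design itself. We also find that the choice of divergence from the reference policy, which does not affect NLHF's guarantee in the infinite-data limit, becomes decisive. A constant KL budget weakens our lower bounds only by logarithmic factors, while a $\chi^2$ budget restores distortion $(\frac12+o(1))\beta$ with polynomially many comparisons. Section~\ref{sec:extensions} treats per-prompt guarantees, several comparisons per user, and other choice models.

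\begin{table}[t]
\centering\small
\caption{Optimal distortion with $k$ features, for $1\le\beta\le k$. Here $\kappa_\beta=\frac\beta2\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}}$. The KL and $\chi^2$ budgets are positive constants, and $\tilde\Theta$ hides a factor $\log k$.}
\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Comparisons & Social choice & KL constraint & $\chi^2$ constraint\\
\midrule
$\mathrm{poly}(k)$ & $\Theta(\sqrt{\beta k})$ (Cor.~\ref{cor:main}) & $\tilde\Theta(\sqrt{\beta k})$ (Cor.~\ref{cor:kl}) & $\le(1+o(1))\kappa_\beta$ (Thm.~\ref{thm:chi})\\
$\exp(k^{o(1)})$ & $\ge\sqrt{\beta}\,k^{1/2-o(1)}$ (Thm.~\ref{thm:exp}) & $\ge\sqrt{\beta}\,k^{1/2-o(1)}$ & $\le(1+o(1))\kappa_\beta$\\
unlimited~\cite{ghy} & $\le\kappa_\beta$ & $\le\kappa_\beta$ & $\le\kappa_\beta$\\
\bottomrule
\end{tabular}
\end{table}

The closest analogue of our lower bounds is the $\sqrt k$ barrier for \emph{misspecified} linear bandits~\cite{du,lsw}, where an adversary hides an action by perturbing the observations. Here the model is correct for every user, so the hiding must be done by valid users of the same model. Appendix~\ref{app:related} compares our results with this and other related work.

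\section{Preliminaries}\label{sec:prelim}

Let $S$ be a finite set of \emph{prompts} with distribution $\rho$, let $A$ be a finite set of \emph{responses}, and let $\phi:S\times A\to\R^k$ be a feature map, where $k\ge2$. A \emph{user} is a function $u(s,x)=\langle\theta,\phi(s,x)\rangle$ with all values in $[0,1]$, and a \emph{population} $\cD$ is a distribution over users. A \emph{policy} $\pi$ assigns to each prompt $s$ a distribution $\pi(\cdot\mid s)$ over $A$. Its average utility is
\[
\SW(\pi)\coloneqq\E_{u\sim\cD,\ s\sim\rho,\ x\sim\pi(\cdot\mid s)}[u(s,x)].
\]
This is a linear function of $\phi(\pi)\coloneqq\E_{s\sim\rho,\,x\sim\pi(\cdot\mid s)}[\phi(s,x)]$.

On a \emph{query} $(s,x,y)$, a fresh user $u\sim\cD$ prefers $x$ with probability $\sigma(\beta(u(s,x)-u(s,y)))$, where $\sigma(t)=1/(1+e^{-t})$. We record the answer as $\pm1$. With $\psi(t)\coloneqq2\sigma(t)-1=\tanh(t/2)$, the expected answer is the \emph{margin}
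\[
M(s,x,y)\coloneqq\E_{u\sim\cD}\big[\psi\big(\beta(u(s,x)-u(s,y))\big)\big].
\]
We write $M(\pi,\pi')$ for its mean when $s\sim\rho$ and $x,y$ are drawn independently from $\pi(\cdot\mid s)$ and $\pi'(\cdot\mid s)$. Unless stated otherwise, $\beta\ge1$. Then $\kappa_\beta\coloneqq\beta/(2\psi(\beta))$ lies between $\beta/2$ and $1.1\beta$. Our upper bounds use the linearization lemma of G\"olz et al.

\begin{lemma}[{\cite[Lemma 1]{ghy}}]\label{lem:linear}
For all policies $\pi,\pi'$, we have $M(\pi,\pi')\le\frac\beta2\big(\SW(\pi)-\SW(\pi')/\kappa_\beta\big)$.
\end{lemma}

This is the expectation of the inequality $\psi(\beta(a-b))\le\frac\beta2a-\psi(\beta)b$, valid for $a,b\in[0,1]$.

\paragraph{Alignment Setting.}
An \emph{instance} consists of $S,\rho,A,\phi,\cD$ and a nonempty compact convex set $\Pi$ of feasible policies. An example is the KL ball $\{\pi:\E_{s\sim\rho}D_{\mathrm{KL}}(\pi(\cdot\mid s)\,\|\,\piref(\cdot\mid s))\le\tau\}$ around a reference policy. A \emph{method with budget $n$} knows everything except $\cD$. It makes at most $n$ queries, which may be adaptive and randomized, and returns a policy $\pihat\in\Pi$. With $\OPT\coloneqq\max_{\pi\in\Pi}\SW(\pi)$, the optimal distortion is
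\[
\dist_n(k,\beta)\coloneqq\inf_{\text{methods with budget }n}\ \ \sup_{\text{instances with }\OPT\ge1/k}\ \frac{\OPT}{\E[\SW(\pihat)]}.
\]
Some floor on $\OPT$ is needed, since scaling all utilities toward zero makes any finite sample useless. Our main lower bounds do not exploit this effect: their instances have $\OPT\ge1/2$.

An \emph{exact method} receives the number $M(s,x,y)$ in reply to each query. It can simulate an ordinary method, so lower bounds for exact methods also bound $\dist_n$.

\paragraph{Social Choice Setting.}
This is the special case with one prompt, which we drop from the notation, and $\Pi=\Delta(A)$. We write $m=|A|$. The \emph{feature span} is the space of all functions $x\mapsto\langle\theta,\phi(x)\rangle$. A construction may use fewer than $k$ features, since we can pad with zeros.

\section{Social Choice (or Generalization Across Responses)}\label{sec:social}

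Both lower bounds hide one good response $z$ among many. Call populations $(\cD_z)_{z\in A}$ over a common feature map an \emph{$\alpha$-hiding family} if their margins $M_z$ and average utilities $\SW_z$ satisfy
\begin{itemize}
\item[(H1)] $M_z(x,y)=0$ for all $z$ and all $x,y\ne z$,
\item[(H2)] $\SW_z(z)\ge1/2$ for all $z$, and
\item[(H3)] $\frac1m\sum_{z\in A}\SW_z(x)\le\alpha$ for all $x$.
\end{itemize}

\begin{lemma}[Hiding]\label{lem:hide}
For any $\alpha$-hiding family and any exact method with budget $n$, there is a $z$ such that the method's expected average utility on $\cD_z$ is at most $\alpha+2n/m$.
\end{lemma}

\begin{proof}
Fix the method's randomness and answer all of its queries with $0$. It touches at most $2n$ responses and returns some $\pi_0$. If $z$ is not touched, then by (H1) the run on $\cD_z$ is identical. For a uniformly random $z$, the method's utility is therefore at most $\frac1m\sum_z\SW_z(\pi_0)+2n/m\le\alpha+2n/m$ in expectation. Now average over the method's randomness.
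\end{proof}

The difficulty is to obtain (H1) with $m$ much larger than $k$. In that case, linear utilities cannot single out each response without also varying on the others. We must arrange for average utility to vary while all win-rates stay at $1/2$.

Our responses are the words of a Reed--Solomon code. For a prime $Q$ and integers $1\le r<L\le Q$, let
\[
A\coloneqq\big\{(P(1),\dots,P(L)):P\in\F_Q[X],\ \deg P\le r\big\}.
\]
We view a response as a string of $L$ tokens from a vocabulary of size $Q$. By polynomial interpolation, $m=Q^{r+1}$, two distinct responses agree in at most $r$ positions, and any $r+1$ tokens of a uniformly random response are independent and uniform. The \emph{token indicators} are the $QL$ functions $\mathbf 1[x_a=c]$. Their span contains the constants. Once $z$ is fixed, we write $b_a(x)\coloneqq\mathbf 1[x_a=z_a]$.

Our populations have two groups. \emph{Enthusiasts} like responses that share certain tokens with $z$. \emph{Objectors} have little mass and little utility, and they cancel the enthusiasts' margins.

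\begin{lemma}[Cancellation]\label{lem:cancel}
Let $1\le q\le r+1$ and $W\le1$, and suppose that the feature span contains all polynomials of degree at most $q$ in the token indicators. Fix a distribution over $q$-element sets $I$ of positions and, given $z$, let $e(x)\coloneqq\E_I\prod_{a\in I}b_a(x)$. Suppose that for each $z$ there are finitely many functions $v_i$ in the feature span, with $\max_A v_i-\min_A v_i\le1$, and weights $c_i\ge0$ with $\sum_ic_i\le W$, such that
\begin{equation}\label{eq:cancel}
e(x)-e(y)=\sum_ic_i\,\psi\big(v_i(x)-v_i(y)\big)\qquad\text{for all }x,y\ne z.
\end{equation}
Then there is a $(Q^{-q}+W/\beta)$-hiding family.
\end{lemma}

\begin{proof}
Give total weight $1$ to the enthusiasts $u_I\coloneqq\prod_{a\in I}b_a$, distributed as $I$. Give weight $\psi(\beta)c_i$ to the objector $u_i\coloneqq(\max_Av_i-v_i)/\beta$, whose utilities lie in $[0,1/\beta]$. The total weight lies in $[1,2]$. Normalize it to obtain $\cD_z$.

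Enthusiasts have utilities in $\{0,1\}$, so before normalization they contribute $\psi(\beta)(e(x)-e(y))$ to the margin. For $x,y\ne z$, the objectors contribute the negative of this by \eqref{eq:cancel}, which proves (H1). Every enthusiast has utility $1$ for $z$, which proves (H2). For fixed $x$ and uniformly random $z$, each $u_I(x)$ has mean $Q^{-q}$, and the objectors add at most $W/\beta$. This proves (H3).
\end{proof}

Note that the range condition on $v_i$ includes the hidden response $z$. Without this requirement, a few objectors could simply use a large multiple of $e$. We need functions that amplify the small fluctuations of $e$ away from $z$ but remain bounded at $z$.

\subsection{Lower Bound for Polynomial Budgets}

The first construction uses that mixtures of sigmoids can produce any odd function on a finite set. The argument is familiar from the approximation theory of neural networks~\cite{leshno}.

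\begin{lemma}\label{lem:span}
For each integer $G\ge1$ there is a constant $K_G$ such that every odd function $F:\{-G,\dots,G\}\to\R$ can be written as $F(j)=\sum_{i=1}^Gc_i\,\psi(\lambda_ij/G)$ with $|\lambda_i|\le1$, $c_i\ge0$, and $\sum_ic_i\le K_G\max_j|F(j)|$.
\end{lemma}

\begin{proof}
We claim that the functions $j\mapsto\psi(\lambda j/G)$ with $|\lambda|\le1$ span the $G$-dimensional space of odd functions. Otherwise, some nonzero $\omega\in\R^G$ satisfies $\sum_{j=1}^G\omega_j\psi(\lambda j/G)=0$ for all such $\lambda$. Since $\psi$ has infinitely many nonzero Taylor coefficients, $\sum_j\omega_jj^p=0$ for infinitely many $p$. This is impossible, because the largest $j$ with $\omega_j\ne0$ dominates as $p\to\infty$.

Fix a basis among these functions. The coordinates of $F$ are linear in $F$, so their absolute sum is at most $K_G\max_j|F(j)|$ for some $K_G$. A negative coordinate becomes positive when we negate the corresponding $\lambda_i$.
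\end{proof}

\begin{theorem}[Lower Bound for Polynomial Budgets]\label{thm:poly}
For every $C\ge1$ there is a $c>0$ such that the following holds for all large $k$ and all $1\le\beta\le k$. For every exact method with budget $n\le k^C$, there is a social choice instance with $\OPT\ge1/2$ on which
\[
\frac{\OPT}{\E[\SW(\pihat)]}\ge c\sqrt{\beta k}.
\]
\end{theorem}

\begin{proof}
Set $r\coloneqq\lceil2C\rceil$, $G\coloneqq r(2r+2)$, and
\[
\ell\coloneqq\max\Big\{\lceil rK_G\rceil,\ \Big\lfloor\frac{\sqrt{k/\beta}}{4r+4}\Big\rfloor\Big\},\qquad L\coloneqq(2r+2)\ell.
\]
Once $k$ is large in terms of $C$, we have $L\le\sqrt k/2$. By Bertrand's postulate there is a prime $Q\in[k/(2L),k/L]$, and $Q\ge\sqrt k\ge L$. The features are the $QL\le k$ token indicators. Up to constants depending on $C$, we have $\ell=\Theta(\sqrt{k/\beta})$ and $Q=\Theta(\sqrt{\beta k})$.

Fix $z$. Let $h_1(x)$ count the agreements of $x$ with $z$ in the first $\ell$ positions, and let $h_2(x)$ count those in the other $(2r+1)\ell$ positions. Define
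\[
g\coloneqq(2r+1)h_1-h_2.
\]
This function lies in the feature span and has two useful properties.

First, it is bounded on all of $A$. At $z$ the two terms cancel, so $g(z)=0$. For $x\ne z$ we have $0\le h_1(x),h_2(x)\le r$. Hence all values of $g$ lie in $[-r,r(2r+1)]$, an interval of length $G$.

Second, differences of $g$ determine differences of $h_1$ away from $z$. For $x,y\ne z$ we have $|h_2(x)-h_2(y)|\le r$, so rounding to the nearest integer gives
\begin{equation}\label{eq:round}
h_1(x)-h_1(y)=\round\Big(\frac{g(x)-g(y)}{2r+1}\Big).
\end{equation}

Take $q=1$ and let $I$ be a uniformly random position among the first $\ell$, so that $e=h_1/\ell$. Apply Lemma~\ref{lem:span} to the odd function $F(j)\coloneqq\round(j/(2r+1))/\ell$, which is bounded by $r/\ell$. By \eqref{eq:round}, the functions $v_i\coloneqq\lambda_ig/G$ satisfy \eqref{eq:cancel} with $W\coloneqq rK_G/\ell\le1$. Moreover, $m=Q^{r+1}\ge Qk^{r/2}\ge Qn$. Lemmas~\ref{lem:hide} and~\ref{lem:cancel} give a population with $\OPT\ge1/2$ on which the method obtains at most
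\[
\frac3Q+\frac{rK_G}{\beta\ell}=O\Big(\frac1{\sqrt{\beta k}}\Big).\qedhere
\]
\end{proof}

For fixed $\beta$, very little heterogeneity is needed.

\begin{corollary}[Nearly Unanimous Populations]\label{cor:unanimous}
For fixed $C$ and $\beta$, the lower bound $\Omega(\sqrt k)$ holds on populations with $O(C^2)$ user types, one of which has mass $1-O(k^{-1/2})$.
\end{corollary}

\begin{proof}
Replace the enthusiasts by the single user $e=h_1/\ell$, with weight $1$. By \eqref{eq:round}, this user's margin on $x,y\ne z$ is $F(g(x)-g(y))$ for $F(j)\coloneqq\psi(\beta\round(j/(2r+1))/\ell)$, and $|F|\le\beta r/(2\ell)$. Apply Lemma~\ref{lem:span} to this $F$, and give weight $c_i$ to each of the $G$ resulting objectors. Their total weight is $O(k^{-1/2})$. After normalization, (H1)--(H3) hold with $\alpha=O(k^{-1/2})$.
\end{proof}

\subsection{Lower Bound for Stretched-Exponential Budgets}

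The proof above gives no useful control of $K_G$ as the budget grows, since it assembles an oscillating function from smooth sigmoids. A different construction shows that the barrier extends far beyond polynomial budgets.

\begin{theorem}[Lower Bound for Large Budgets]\label{thm:exp}
There is an absolute constant $C_0$ such that the following holds for all $1\le\beta\le k$ and $n\ge\max\{k,16\}$. For every exact method with budget $n$, there is a social choice instance with $\OPT\ge1/2$ on which
\[
\frac{\OPT}{\E[\SW(\pihat)]}\ge\frac18\sqrt{\beta k}\cdot\exp\Big(-C_0\sqrt{\ln k\cdot\ln\ln n}\Big).
\]
In particular, for $n\le\exp(k^\delta)$ the ratio is at least $\frac18\sqrt\beta\,k^{1/2-C_0\sqrt\delta}$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:exp})]
Let $h(x)$ be the fraction of positions in which $x$ agrees with $z$. It is $1$ at $z$ and at most $\varepsilon\coloneqq r/L$ elsewhere. The function $g\coloneqq h(1-h)/\varepsilon$ therefore lies in $[0,1]$ everywhere. Away from $z$, solving the quadratic gives $h=\varepsilon g+\varepsilon^2g^2+\cdots$. This rapidly converging series takes the place of rounding.

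For a uniformly random $q$-element set $I$, the function $e$ is a polynomial of degree $q$ in $h$. So for $x,y\ne z$ we can factor
\[
e(x)-e(y)=(h(x)-h(y))\cdot D=\frac1L\sum_{a=1}^L\big(b_a(x)-b_a(y)\big)\cdot D,
\]
where $D$ is a symmetric power series in $g(x)$ and $g(y)$ of size roughly $\varepsilon^{q-1}$.

Objectors react only to utility \emph{differences}, whereas $D$ depends on $g(x)$ and $g(y)$ separately. However, the $a$th summand vanishes unless exactly one of $x,y$ agrees with $z$ at position $a$. In that case, the differences of the bounded functions $b_ag$ and $(1-b_a)g$ reveal both $g(x)$ and $g(y)$. Each summand is thus an odd power series in the differences of three bounded functions.

A quantitative version of Lemma~\ref{lem:span} converts this series into objectors of total weight about $L^{1-q}(\log n)^{O(q)}$. The construction needs $(QL)^q$ features. We take $L^q\approx\sqrt{k/\beta}$ and $Q^q\approx\sqrt{\beta k}$, and then optimize $q$.
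\end{proof}

\subsection{Discussion}\label{sec:implications}

\paragraph{Implications for Reward Modeling.}
Consider a population with a single user and fixed $\beta$. Choose at most $k$ queries whose feature differences form a basis of maximum volume. By Cramer's rule, every other feature difference is a combination of these with coefficients in $[-1,1]$~\cite{ak}. Estimating these margins and inverting $\psi$ recovers all utility differences to within $k^{-2}$ from $\mathrm{poly}(k)$ comparisons, which gives distortion $1+o(1)$. Corollary~\ref{cor:unanimous} shows that a vanishing fraction of dissenting users raises this to $\Omega(\sqrt k)$. Fitting a mixture of reward models cannot repair the loss, since the bound applies to every method.

\paragraph{Implications for Nash Learning.}
NLHF is usually run against a learned preference model. An exact method has query access to a \emph{perfect} preference model. Our bounds therefore also limit the number of calls to that model, regardless of how much data it was trained on.

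\section{AI Alignment with a Divergence Constraint}\label{sec:alignment}

\subsection{Lower Bound under a KL Constraint}

One might hope that a KL constraint puts the hidden response out of the benchmark's reach. It does not, because KL divergence charges only logarithmically for rare responses.

\begin{corollary}\label{cor:kl}
Let $\piref$ be uniform and let $\Pi$ be the KL ball of radius $\tau>0$. The bounds on $\OPT$ and on the ratio in Theorems~\ref{thm:poly} and~\ref{thm:exp} remain valid after multiplication by $p\coloneqq\min\{1,\tau/\ln m\}$. Here $\ln m=O(C\log k)$ in Theorem~\ref{thm:poly}, and $\ln m=O(\log n\log k)$ in Theorem~\ref{thm:exp}.
\end{corollary}

\begin{proof}
Consider the policy that plays $z$ with probability $p$ and follows $\piref$ otherwise. By convexity, its divergence from $\piref$ is at most $p\ln m\le\tau$. Hence $\OPT\ge p/2$. The bound of Lemma~\ref{lem:hide} on the method's utility is unchanged.
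\end{proof}

\subsection{An Optimal Method}

We use the Kiefer--Wolfowitz theorem~\cite{kw} in the following form (see \cite[Theorem 21.1]{ls}). For every nonempty compact set $V\subset\R^k$, there are $J\le k(k+1)/2$ points $v_1,\dots,v_J\in V$ and probabilities $\nu_1,\dots,\nu_J$ such that
\begin{equation}\label{eq:kw}
\langle\theta,v\rangle^2\le k\sum_j\nu_j\langle\theta,v_j\rangle^2\qquad\text{for all }\theta\in\R^k\text{ and }v\in V.
\end{equation}
Our method, \emph{Design-NLHF}, has four steps.
\begin{enumerate}
\item Apply \eqref{eq:kw} to $V=\{\phi(\pi):\pi\in\Pi\}$, obtaining policies $\pi_1,\dots,\pi_J$. Let $\pi_\nu\coloneqq\sum_j\nu_j\pi_j$.
\item For each $i<j$, estimate $M(\pi_i,\pi_j)$ by the mean $\hat M_{ij}$ of $\lfloor2n/k^4\rfloor$ independent comparisons. Extend $\hat M$ to an antisymmetric matrix.
\item Compute a maximal lottery~\cite{fishburn} of $\hat M$, that is, a distribution $p$ with $\sum_ip_i\hat M_{ij}\ge0$ for all $j$. Let $\pinash\coloneqq\sum_ip_i\pi_i$.
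\item Return $\pihat\coloneqq\frac12\pi_\nu+\frac12\pinash$.
\end{enumerate}
The method is nonadaptive and does not use $\beta$. Its output is feasible because $\Pi$ is convex. The last step follows a pattern from classical distortion, where a rule is mixed with a lottery that ignores the votes~\cite{bch,ekps,gkv}.

\begin{theorem}[Design-NLHF Upper Bound]\label{thm:upper}
For every instance, every $\beta>0$, and every $n\ge k^4$, Design-NLHF makes at most $n$ queries and satisfies
\[
\E[\SW(\pihat)]\ge\frac{\OPT}{\sqrt{\kappa_\beta k}}-\frac{k^2}\beta\sqrt{\frac{8\ln k}n}.
\]
\end{theorem}

\begin{proof}
There are at most $k^4/2$ pairs $i<j$, so the budget is respected, and each pair receives at least $n/k^4$ comparisons. Let $\eta\coloneqq\max_{i,j}|\hat M_{ij}-M(\pi_i,\pi_j)|$. The maximal inequality for sub-Gaussian variables gives $\E[\eta]\le k^2\sqrt{8\ln k/n}$.

For every $j$ we have $M(\pinash,\pi_j)\ge-\eta$. By Lemma~\ref{lem:linear},
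\begin{equation}\label{eq:each}
\SW(\pi_j)\le\kappa_\beta\big(\SW(\pinash)+2\eta/\beta\big).
\end{equation}
Since $\SW$ is nonnegative and linear in $\phi(\pi)$, inequality \eqref{eq:kw} gives
\begin{equation}\label{eq:square}
\OPT^2\le k\sum_j\nu_j\SW(\pi_j)^2\le k\cdot\SW(\pi_\nu)\cdot\max_j\SW(\pi_j).
\end{equation}
Substituting \eqref{eq:each} and using $ab\le(\frac{a+b}2)^2$, we obtain $\OPT^2\le\kappa_\beta k\,(\SW(\pihat)+\eta/\beta)^2$. Take square roots and expectations.
\end{proof}

Inequality \eqref{eq:square} also shows that $\pi_\nu$ has distortion at most $k$ without any data. This is optimal without data, as one sees from $k$ responses of which an unknown one has utility $1$ and the rest have utility $0$.

For $n\ge k^8$, $\beta\ge1$, and $\OPT\ge1/k$, the error term in Theorem~\ref{thm:upper} is at most a $3\sqrt{\ln k/k}$ fraction of the main term. Together with Theorem~\ref{thm:poly}, this proves our main result.

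\begin{corollary}[Optimal Distortion]\label{cor:main}
For every $C\ge8$ there is a $c>0$ such that, for all large $k$, all $1\le\beta\le k$, and all $k^8\le n\le k^C$,
\[
c\sqrt{\beta k}\ \le\ \dist_n(k,\beta)\ \le\ 2\sqrt{\beta k}.
\]
\end{corollary}

We can also locate the budget at which NLHF's guarantee returns. Fix $\beta$. The set $V$ lies in the unit ball of the seminorm $\sup_\theta|\langle\theta,\cdot\rangle|$, where $\theta$ ranges over users, so it has a $k^{-2}$-net of size $k^{O(k)}$. Running NLHF on this net gives distortion $(1+o(1))\kappa_\beta$ from $k^{O(k)}$ comparisons, by the argument for \eqref{eq:each}. In view of Theorem~\ref{thm:exp}, the budget needed for this guarantee is $\exp(k^{\Theta(1)})$.

\subsection{Distortion under a \texorpdfstring{$\chi^2$}{chi-squared} Constraint}

Huang et al.~\cite{chipo} advocate $\chi^2$ divergence in place of KL divergence as a guard against overoptimization. A standard regression argument shows that it also removes our barrier. Suppose that $\piref$ has full support and that
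\begin{equation}\label{eq:chi}
\sum_x\frac{\pi(x\mid s)^2}{\piref(x\mid s)}\le\Gamma\qquad\text{for all }\pi\in\Pi\text{ and }s\in S.
\end{equation}
That is, the $\chi^2$ divergence is at most $\Gamma-1$ at each prompt. Draw $n$ queries with $s\sim\rho$ and $x,y\sim\piref(\cdot\mid s)$ independently. Let $\cM$ be the compact convex set of the margin functions of all populations, and let $\hat M\in\cM$ be the least-squares fit to the answers. Return an NLHF policy for $\hat M$, that is, a $\pihat\in\Pi$ with $\hat M(\pihat,\pi)\ge0$ for all $\pi\in\Pi$. One exists by the minimax theorem, since $\hat M$ is antisymmetric.

\begin{theorem}[Upper Bound under a $\chi^2$ Constraint]\label{thm:chi}
If \eqref{eq:chi} holds, this method satisfies
\[
\E[\SW(\pihat)]\ge\frac{\OPT}{\kappa_\beta}-\frac{4\Gamma}{\sqrt\beta}\Big(\frac kn\Big)^{1/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:chi}. The bound is independent of $|S|$ and $|A|$, so it applies even when no prompt is seen twice.

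\section{Extensions of the Model}\label{sec:extensions}

\paragraph{Guarantees for Each Prompt.}
Theorem~\ref{thm:chi} concerns the average over prompts, whereas the analysis of~\cite{ghy} applies to each prompt separately. The stronger guarantee does not generalize, even when each prompt has few responses.

\begin{proposition}\label{prop:prompt}
For $C,k,\beta$ as in Theorem~\ref{thm:poly}, there is a feature map with $O(\sqrt{\beta k})$ responses per prompt such that every exact method with budget $k^C$ has distortion $\Omega(\sqrt{\beta k})$ at some prompt, for some population.
\end{proposition}

\begin{proof}
Partition the code in Theorem~\ref{thm:poly} into cosets of the constant words. Treat each coset as a prompt whose responses are its $Q$ words, and keep the features and populations. Let $s(z)$ be the coset of $z$, and let $\pi_0$ be the output when all queries are answered with $0$. Distinct words of a coset agree nowhere. So if $z$ is not touched, the method's utility at $s(z)$ is at most $\pi_0(z\mid s(z))+W/\beta$. The first term averages to $1/Q$ over $z$. As in Lemma~\ref{lem:hide}, for some $z$ the expected utility at $s(z)$ is at most $3/Q+W/\beta$, while $z$ has average utility at least $1/2$.
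\end{proof}

\paragraph{Several Comparisons per User.}
In~\cite{ghy}, each user may answer a batch of $d$ queries. Each answer follows the user's Bradley--Terry model, and the answers can be correlated arbitrarily. Our lower bounds carry over to this model.

\begin{proposition}\label{prop:batch}
In this model, the bounds on the ratio in Theorems~\ref{thm:poly} and~\ref{thm:exp} hold for every method that observes $n$ comparisons in total, on instances with $\OPT\ge2^{-d-1}$.
\end{proposition}

\begin{proof}
Draw a user from $\cD_z$ with probability $2^{-d}$, and otherwise take the user whose utilities are all zero. Users from $\cD_z$ answer independently. On a batch that avoids $z$, let $P$ be the resulting law on $\{\pm1\}^d$. It has unbiased marginals by (H1). Let the zero user answer according to $(U-2^{-d}P)/(1-2^{-d})$, where $U$ is uniform. This is a probability distribution with unbiased marginals, as the model requires. On other batches, the zero user answers uniformly.

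Until it queries $z$, the method now sees independent fair coins. The proof of Lemma~\ref{lem:hide} applies with these coins in place of zeros. All average utilities are scaled by $2^{-d}$, so the ratio is unchanged.
\end{proof}

In particular, the floor $\OPT\ge1/k$ is respected for $d\le\log_2(k/2)$. Guaranteed independence changes the picture. For fixed $\beta$, Aiyer and Shao~\cite{aiyer} estimate a pair's average utility difference with bounded variance and with bias exponentially small in the number of independent repetitions per user. With $O(\log k)$ repetitions, the basis argument of Section~\ref{sec:implications} then gives distortion $1+o(1)$ from polynomially many users.

\paragraph{Other Choice Models.}
Lemma~\ref{lem:span} uses only that $\psi$ is odd and analytic near $0$, with infinitely many nonzero Taylor coefficients. Its proof also works if $\lambda$ is restricted to any neighborhood of $0$. Hence the bound $\Omega(\sqrt k)$ for polynomial budgets holds for every fixed $\beta>0$, and also for the Thurstone model.

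\section{Discussion}

With heterogeneous users, a representation that captures each user perfectly does not suffice for alignment. The optimal distortion with polynomially many comparisons is $\Theta(\sqrt{\beta k})$, and it stays close to this value for far larger budgets. To recover a guarantee that is independent of $k$, one can limit the policy to responses that the data cover, or obtain richer feedback from each user.

Our lower bounds concern worst-case feature maps, and we have not optimized their constants. Which properties of learned representations rule out exact cancellation? Our upper bounds count comparisons and ignore computation. Can they be achieved with only a policy-optimization oracle? What is the true exponent in the sample complexity $\exp(k^{\Theta(1)})$? Finally, our lower bounds do not cover users who give a constant number of conditionally independent answers. Do two such answers already remove the dependence on $k$?

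\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Distortion of voting and alignment.}
Distortion originates with Procaccia and Rosenschein~\cite{pr}. From G\"olz et al.~\cite{ghy} we take the model, the linearization lemma, and the idea of tying win-rates by balancing users with strong preferences against users with weak ones. Their lower bound uses one degree of freedom per response and cannot exceed $\kappa_\beta$. Later work sharpens the analysis of Borda and RLHF~\cite{alipour,oko}, gives guarantees for groups of users~\cite{brodkey}, and studies richer feedback~\cite{aiyer,time}. To our knowledge, no previous lower bound in this model separates polynomial budgets from unlimited data by a factor that grows with the dimension.

\paragraph{Linear utilities.}
Zhu et al.~\cite{zhu} analyze RLHF with a single linear reward. Ge et al.~\cite{axioms} introduce linear social choice and show that loss-based rules can violate unanimity. Ge, Kehne, and Vorobeychik~\cite{gkv} obtain dimension-dependent distortion bounds from complete deterministic rankings, where the obstacle is the missing intensity of preferences. Ge, Halpern, Kehne, and Vorobeychik~\cite{moments} show that one comparison per voter can identify a welfare maximizer, in a model with normalized voters and queries that probe all directions. In our model, users' stakes differ, and only actual responses can be compared.

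\paragraph{Representations and coverage.}
Du et al.~\cite{du} prove exponential lower bounds for approximately linear values. Lattimore et al.~\cite{lsw} show that the approximation error is amplified by a factor of order $\sqrt k$, with an upper bound based on optimal design. Lemma~\ref{lem:hide} and our use of \eqref{eq:kw} follow their approach. Weisz et al.~\cite{weisz} obtain exponential lower bounds under exact linearity in sequential planning, where the hardness relies on multiple stages. The new ingredient here is the realization of exact ties by a light mixture of bounded linear Bradley--Terry users. The change of measure in Theorem~\ref{thm:chi} is standard; see, for example,~\cite{chipo,hosseini}.

\section{Supplemental Materials for Section~\ref{sec:social}}\label{app:exp}

\subsection{Power Series as Mixtures of Sigmoids}

In this subsection only, $\pi$ denotes the circle constant. For a power series $F(\zeta)=\sum_{\mathbf j}F_{\mathbf j}\zeta^{\mathbf j}$ in three variables and $\Lambda\ge1$, let
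\[
\|F\|_\Lambda\coloneqq\sum_{\mathbf j}|F_{\mathbf j}|\,\Lambda^{|\mathbf j|},
\]
where $|\mathbf j|$ is the total degree. This norm is submultiplicative and bounds $|F|$ on $[-1,1]^3$. We call $F$ \emph{odd} if all of its monomials have odd total degree.

\begin{lemma}[Exact Synthesis]\label{lem:synth}
Let $Z=-Z$ be a nonempty finite subset of $[-1,1]^3$ whose distinct points have $\ell_\infty$-distance at least $\gamma\in(0,1]$. Let $R\ge1$ be an integer, let $\Lambda\coloneqq9R^2$, and suppose that
\begin{equation}\label{eq:synth}
\big(2(\Lambda+1)/\gamma\big)^{|Z|}\le3^R.
\end{equation}
Then every odd power series $F$ with $\|F\|_\Lambda<\infty$ agrees on $Z$ with a finite sum $\sum_ic_i\psi(\langle\lambda_i,\zeta\rangle)$, where $\|\lambda_i\|_1\le1$, $c_i\ge0$, and $\sum_ic_i\le2\|F\|_\Lambda$.
\end{lemma}

\begin{proof}
Let $\cK\subset\R^Z$ be the convex hull of the functions $\psi(\langle\lambda,\cdot\rangle)$ with $\|\lambda\|_1\le1$. It is compact, convex, and symmetric, and it consists of odd functions. We must show that $F|_Z\in2\|F\|_\Lambda\cK$.

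\emph{Step 1: powers of a linear form.}
The partial fraction expansion $\psi(t)=\sum_{i\text{ odd}}4t/(t^2+i^2\pi^2)$, summed over positive $i$, gives $\psi(t)=\sum_{j\text{ odd}}a_jt^j$ for $|t|<\pi$, where $|a_j|=4\pi^{-j-1}\sum_{i\text{ odd}}i^{-j-1}$. Thus $\pi^{-j}\le|a_j|\le2\pi^{-j}$ for odd $j$.

Let $j\le R$ be odd. Markov's inequality states that $\|P'\|_\infty\le R^2\|P\|_\infty$ on $[-1,1]$ for polynomials $P$ of degree at most $R$. On this space, the functional that extracts the $j$th coefficient therefore has norm at most $R^{2j}$. The dual unit ball is the convex hull of the signed point evaluations. So there are finitely many $t_i\in[-1,1]$ and $\omega_i\in\R$ with
\[
\sum_i|\omega_i|\le R^{2j}\qquad\text{and}\qquad\sum_i\omega_it_i^p=\mathbf 1[p=j]\quad\text{for }0\le p\le R.
\]
For $|y|\le1$, it follows that
\[
\Big|\sum_i\frac{\omega_i}{a_j}\psi(t_iy)-y^j\Big|\le(\pi R^2)^j\sum_{p>R}2\pi^{-p}\le(\pi R^2)^j\,3^{-R}.
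\]
Consequently, if $\|\lambda\|_1\le1$, then $\langle\lambda,\zeta\rangle^j$ is uniformly within $(\pi R^2)^j3^{-R}$ of an element of $(\pi R^2)^j\cK$. The same holds for odd $j>R$, using the element $0$.

\emph{Step 2: approximate synthesis.}
Let $\xi_1,\dots,\xi_j$ be independent uniform signs. The polarization identity reads
\[
\zeta_{i_1}\cdots\zeta_{i_j}=\frac{j^j}{j!}\,\E_\xi\Big[\xi_1\cdots\xi_j\Big(\frac{\xi_1\zeta_{i_1}+\dots+\xi_j\zeta_{i_j}}j\Big)^j\Big].
\]
We have $j^j/j!\le\exp(j)$ and $\exp(1)\,\pi<9$. By Step 1, every monomial of odd degree $j$ is therefore within $\Lambda^j3^{-R}$ of an element of $\Lambda^j\cK$. Summing over monomials and using that $\cK$ is closed, we find for every odd $F$ of finite norm an
\begin{equation}\label{eq:approx}
\tilde F\in\|F\|_\Lambda\cK\qquad\text{with}\qquad\max_Z|F-\tilde F|\le3^{-R}\|F\|_\Lambda.
\end{equation}

\emph{Step 3: interpolating the error.}
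Fix $\zeta^0\in Z$. For each other point $\zeta'\in Z$, choose a coordinate $i$ with $|\zeta^0_i-\zeta'_i|\ge\gamma$. The product of the factors $(\zeta_i-\zeta'_i)/(\zeta^0_i-\zeta'_i)$ equals $1$ at $\zeta^0$ and vanishes on the rest of $Z$. Its norm is at most $((\Lambda+1)/\gamma)^{|Z|-1}$. By $|Z|\le2^{|Z|-1}$ and \eqref{eq:synth}, every function $f$ on $Z$ thus has an interpolating polynomial of norm at most $\frac123^R\max_Z|f|$. If $f$ is odd, the odd part of this polynomial also interpolates $f$ and has no larger norm.

\emph{Step 4: iteration.}
Let $F_0\coloneqq F$. Given $F_i$, take $\tilde F_i$ from \eqref{eq:approx} and let $F_{i+1}$ be the odd interpolant of $F_i-\tilde F_i$ from Step 3. Then $\|F_{i+1}\|_\Lambda\le\frac12\|F_i\|_\Lambda$. Hence $F=\sum_{i\ge0}\tilde F_i$ on $Z$, and this sum lies in $2\|F\|_\Lambda\cK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

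\paragraph{Parameters.}
Set
\[
r\coloneqq2\lceil\log_2n\rceil,\quad R\coloneqq16r^3,\quad\Lambda\coloneqq9R^2,\quad B\coloneqq6r\Lambda^2,\quad q\coloneqq\big\lfloor\sqrt{\ln k/\ln B}\big\rfloor.
\]
Since $\ln B=O(\ln\ln n)$, it suffices to prove the lower bound
\begin{equation}\label{eq:goal}
\tfrac18\sqrt{\beta k}\cdot\exp\big(-5\sqrt{\ln k\ln B}\big).
\end{equation}
If $q<5$, then $5\sqrt{\ln k\ln B}\ge\ln k$. In that case \eqref{eq:goal} is less than $1$, and there is nothing to prove. So assume $q\ge5$. Then $k^{1/q}\ge B^q\ge4B^4$, and $q\le\log_2k\le r/2$. Let
\[
Y\coloneqq(k/\beta)^{1/(2q)}\ge1,\qquad L\coloneqq\max\{B^2,\lfloor Y/2\rfloor\}.
\]
These satisfy
\begin{equation}\label{eq:L}
Y/4\le L\le B^2Y\qquad\text{and}\qquad L\le k^{1/(2q)}/2.
\end{equation}
Choose a prime $Q\in[k^{1/q}/(2L),\,k^{1/q}/L]$. Then $Q\ge L>2r$, so the code $A$ is defined, and
\[
m=Q^{r+1}\ge Q^q\,2^{r/2}\ge Q^qn.
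\]
The features are all products of $q$ token indicators, with repetition allowed. There are $(QL)^q\le k$ of them. Since the indicators at any one position sum to $1$, these products span all polynomials of degree at most $q$ in the indicators.

\paragraph{The enthusiasts.}
Fix $z$. Let $h\coloneqq\frac1L\sum_ab_a$ and $\varepsilon\coloneqq r/L$. Then $h(z)=1$, and $0\le h(x)\le\varepsilon\le1/2$ for $x\ne z$. For a uniformly random $q$-element set $I$ of positions, we have $e(x)=H(h(x))$, where
\[
H(t)\coloneqq\prod_{i=0}^{q-1}\frac{Lt-i}{L-i}.
\]
Telescoping the product gives $H(t)-H(t')=(t-t')D(t,t')$ for the polynomial
\begin{equation}\label{eq:D}
D(t,t')\coloneqq\sum_{j=0}^{q-1}\frac L{L-j}\prod_{0\le i<j}\frac{Lt-i}{L-i}\prod_{j<i<q}\frac{Lt'-i}{L-i}.
\end{equation}
This identity also shows that $D$ is symmetric.

\paragraph{The cancellation identity.}
Let $g\coloneqq h(1-h)/\varepsilon$. It takes values in $[0,1]$ on all of $A$, since $g(z)=0$. The function
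\[
T(t)\coloneqq\frac{1-\sqrt{1-4t}}2=t+t^2+2t^3+\cdots
\]
has nonnegative Taylor coefficients and satisfies $T(t)\le2t$ on $[0,1/4]$. It inverts $t\mapsto t(1-t)$ on $[0,1/2]$, so $h(x)=T(\varepsilon g(x))$ for all $x\ne z$.

For each position $a$, define
\[
w_a\coloneqq\big(b_a,\ b_ag,\ (1-b_a)g\big):A\to[0,1]^3.
\]
Its coordinates have degree at most $3\le q$ in the indicators, so they lie in the feature span. Define the odd power series
\[
F(\zeta)\coloneqq\zeta_1\cdot D\big(T(\varepsilon\zeta_1\zeta_2),\ T(-\varepsilon\zeta_1\zeta_3)\big).
\]
We claim that, for all $x,y\ne z$,
\begin{equation}\label{eq:flip}
F\big(w_a(x)-w_a(y)\big)=\big(b_a(x)-b_a(y)\big)\,D\big(h(x),h(y)\big).
\end{equation}
Write $\zeta=w_a(x)-w_a(y)$. There are three cases.
\begin{itemize}
\item If $b_a(x)=b_a(y)$, then $\zeta_1=0$ and both sides vanish.
\item If $(b_a(x),b_a(y))=(1,0)$, then $\zeta=(1,g(x),-g(y))$ and $F(\zeta)=D(h(x),h(y))$.
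\item If $(b_a(x),b_a(y))=(0,1)$, then $\zeta=(-1,-g(y),g(x))$ and $F(\zeta)=-D(h(y),h(x))$. The claim follows from the symmetry of $D$.
\end{itemize}
Averaging \eqref{eq:flip} over positions yields
\begin{equation}\label{eq:avg}
\frac1L\sum_{a=1}^LF\big(w_a(x)-w_a(y)\big)=\big(h(x)-h(y)\big)D\big(h(x),h(y)\big)=e(x)-e(y).
\end{equation}

\paragraph{The weight of the objectors.}
We have $\varepsilon\Lambda^2=B/(6L)\le1/6$. Each of the two series substituted into $D$ therefore has norm $T(\varepsilon\Lambda^2)\le2\varepsilon\Lambda^2$. For $i<q$ we have $L/(L-i)\le2$ and $i/L\le\varepsilon$. After the substitution, each factor in the two products in \eqref{eq:D} thus has norm at most $2(2\varepsilon\Lambda^2+\varepsilon)\le6\varepsilon\Lambda^2=B/L$. It follows that
\[
2\|F\|_\Lambda\le4q\Lambda(B/L)^{q-1}\le B(B/L)^{q-1}=L(B/L)^q\eqqcolon W.
\]
Since $L\ge B^2$, we have $W\le B^{2-q}\le1$.

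Let $Z\coloneqq\{w_a(x)-w_a(y):1\le a\le L,\ x,y\ne z\}$, a symmetric subset of $[-1,1]^3$. The vector $w_a(x)$ is determined by $b_a(x)\in\{0,1\}$ and $Lh(x)\in\{0,\dots,r\}$. Hence $|Z|\le4(r+1)^2\le8r^2$. If $Lh(x)=j$, then $g(x)=j(L-j)/(rL)$, so all coordinates of points in $Z$ are multiples of $\gamma\coloneqq1/(rL)$. Using $2(\Lambda+1)r\le B\le L$ and $L\le k\le2^r$, we get
\[
\big(2(\Lambda+1)/\gamma\big)^{|Z|}\le L^{16r^2}\le2^{16r^3}\le3^R.
\]
Lemma~\ref{lem:synth} therefore applies and represents $F$ on $Z$ with vectors $\lambda_i$ and weights $c_i$ of sum at most $W$.

Give weight $c_i/L$ to the function $v_{a,i}\coloneqq\langle\lambda_i,w_a\rangle$. It lies in the feature span, and its range on $A$ has length at most $\|\lambda_i\|_1\le1$. By \eqref{eq:avg}, these functions satisfy \eqref{eq:cancel}. Lemma~\ref{lem:cancel} gives a $(Q^{-q}+W/\beta)$-hiding family.

\paragraph{The distortion.}
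By Lemma~\ref{lem:hide} and $m\ge Q^qn$, the method obtains at most $3Q^{-q}+W/\beta$ on some population with $\OPT\ge1/2$. From \eqref{eq:L} and $Y^q=\sqrt{k/\beta}$,
\[
Q^{-q}\le\frac{(2L)^q}k\le\frac{(2B^2)^q}{\sqrt{\beta k}},\qquad\frac W\beta\le\frac{L\,(4B)^q}{\beta Y^q}\le\frac{k^{1/(2q)}(4B)^q}{\sqrt{\beta k}}.
\]
The ratio is therefore at least $\sqrt{\beta k}\big/\big(8\,k^{1/(2q)}B^{3q}\big)$. Finally, $q\le\sqrt{\ln k/\ln B}\le2q$ implies $k^{1/(2q)}B^{3q}\le\exp(4\sqrt{\ln k\ln B})$. This proves \eqref{eq:goal}.\qed

\section{Supplemental Materials for Section~\ref{sec:alignment}}\label{app:chi}

\begin{proof}[Proof of Theorem~\ref{thm:chi}]
We use three standard facts about Rademacher complexity~\cite[Chapter 26]{ssbd}. The expected one-sided uniform deviation of a class is at most twice its expected Rademacher complexity. Coordinatewise composition with $K$-Lipschitz functions multiplies the complexity by at most $K$. Taking convex hulls leaves it unchanged.

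Fix the queries $(s_i,x_i,y_i)_{i\le n}$. As $u$ ranges over users, the vectors $(u(s_i,x_i)-u(s_i,y_i))_{i\le n}$ lie in a subspace of dimension at most $k$ and have Euclidean norm at most $\sqrt n$. The projection of a random sign vector onto this subspace has expected norm at most $\sqrt k$. So these vectors have Rademacher complexity at most $\sqrt{k/n}$. The map $t\mapsto\psi(\beta t)$ is $(\beta/2)$-Lipschitz, and $\cM$ is the convex hull of the margins of single users. Hence $\cM$ has Rademacher complexity at most $\frac\beta2\sqrt{k/n}$.

Let $\|\cdot\|$ be the $L_2$ norm under the query distribution. Let $\mathcal L$ and $\mathcal L_n$ be the population and empirical squared losses. The conditional mean of an answer is $M$, so $\mathcal L(\hat M)-\mathcal L(M)=\|\hat M-M\|^2$. Moreover, $\mathcal L_n(\hat M)\le\mathcal L_n(M)$, and the squared loss is $4$-Lipschitz on $[-1,1]$. Therefore
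\[
\E\|\hat M-M\|^2\le\E\sup_{M'\in\cM}\big(\mathcal L(M')-\mathcal L_n(M')\big)\le4\beta\sqrt{k/n}.
\]

For $\pi,\pi'\in\Pi$, the likelihood ratio $\frac{\pi(x\mid s)\,\pi'(y\mid s)}{\piref(x\mid s)\,\piref(y\mid s)}$ has norm at most $\Gamma$ by \eqref{eq:chi}. By Cauchy--Schwarz, $|\hat M(\pi,\pi')-M(\pi,\pi')|\le\Gamma\|\hat M-M\|$. Let $\pi^\star$ be an optimal policy. Since $\hat M(\pihat,\pi^\star)\ge0$, Lemma~\ref{lem:linear} gives
\[
\SW(\pihat)\ge\frac{\OPT}{\kappa_\beta}-\frac{2\Gamma}\beta\|\hat M-M\|.
\]
Taking expectations and using $\E\|\hat M-M\|\le2\sqrt\beta\,(k/n)^{1/4}$ completes the proof.
\end{proof}

\end{document}
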